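\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}
\title{All Score-Based Density Formulas, with Applications to\\ the Uniqueness of the ELBO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-density of a distribution is an integral of squared denoising errors, weighted as in the evidence lower bound (ELBO). We ask which other formulas of this kind exist. We allow any continuous function of the score, any distribution of evaluation points and any linear Gaussian forward process, and we determine all exact formulas. The integrand must be quadratic, and its coefficients must solve a Fokker--Planck equation that joins pure noise to the data point. Conversely, every solution gives a formula. It follows that each noise level always receives its ELBO weight. For these processes, this answers a question of Li and Yan in the negative, although the weights become free once the Jacobian of the score is available. Among the infinitely many formulas along the standard forward process, the ELBO is the only valid training objective. In dimension at least two, the classification also determines every diffusion classifier that always agrees with the Bayes rule.
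\end{abstract}

\tableofcontents

\section{Introduction}

A score-based generative model learns the scores of noisy versions of the data by solving a denoising problem at each noise level \citep{ho}. The denoising loss at a single data point is also widely used in place of the negative log-likelihood, for example in classification \citep{ali,clark} and autoregressive generation \citep{tli}.

An exact identity supports this practice. Let $\rho_t$ be the density of $X_t=\sqrt{1-t}X_0+\sqrt t Z$, where $Z\sim\mathcal N(0,I_d)$. If $X_0$ has a finite second moment and $\nabla^2\log\rho_0$ is bounded, \citet{liyan} show that
\begin{equation}\label{eq:LY}
\log\rho_0(x)=-\frac{1+\log(2\pi)}2d-\int_0^1D(t,x)\,\dd t,
\end{equation}
where
\[
D(t,x)\coloneqq\frac1{2(1-t)}\E\Big[\Big\|\frac{X_t-\sqrt{1-t}X_0}t+\nabla\log\rho_t(X_t)\Big\|_2^2\,\Big|\,X_0=x\Big]-\frac d{2t}.
\]

This formula makes four choices: the squared loss, the weights, the points at which the score is evaluated, and the forward process. Practitioners often choose differently. Reweighting is standard \citep{ho,clark}, and diffusion classifiers have been run with $\ell_1$ and Huber losses \citep{ali}. Li and Yan ask whether other diffusion processes could produce density formulas with modified weights. Changing one choice alone should spoil \eqref{eq:LY}, but several changes might compensate for one another. This suggests a broader question:
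\begin{center}
\emph{What are all the ways of writing $\log\rho_0(x)$ as an integral of a function of the score?}
\end{center}

We give a complete answer for linear Gaussian forward processes, isotropic or not. After an affine change of variables from the score to a field $v$, every formula reads
\[
\log\rho_0(x)=\log\phi(x)+\int\Big(b^\top v-\frac12v^\top Av\Big)\dd\mu .
\]
Here $\phi$ is the standard Gaussian density, and the only constraint on $(A,b)$ is one linear partial differential equation. That equation leaves much freedom in where the score is evaluated, but none in the total weight of a noise level. Section~\ref{sec:main} states these results. Section~\ref{sec:impl} uses them to characterize the ELBO among training objectives and among classifiers.

\section{Problem set-up}

We first put all linear Gaussian forward processes in common coordinates, and then define a density formula.

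\subsection{Gaussian forward processes}

Let $\cF$ be the set of smooth $f:\R^d\to(0,\infty)$ such that every derivative of $\log f$ of order at least one is bounded. Our targets are the densities $\rho_f\coloneqq f\phi/\int f\phi$ with $f\in\cF$. They all satisfy the hypotheses of \eqref{eq:LY}. Requiring exactness only on this small class strengthens our necessary conditions.

We equip symmetric matrices with the inner product $\langle A,B\rangle=\tr(AB)$, write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and set
\[
\Xi\coloneqq\{(\Sigma,u):0\preceq\Sigma\preceq I_d,\ u\in\R^d\}.
\]
For $\xi=(\Sigma,u)\in\Xi$, define
\[
\sP f(\xi)\coloneqq\E f(u+\Sigma^{1/2}Z),\qquad F_f\coloneqq\log\sP f,\qquad v_f\coloneqq\nabla_uF_f .
\]
Each derivative of $f$ is bounded by a multiple of $f$, so $v_f$ and each of its $u$-derivatives are bounded and continuous. The heat equation $\nabla_\Sigma\sP f=\frac12\nabla_u^2\sP f$ gives
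\begin{equation}\label{eq:HJ}
\tfrac12\nabla_u^2F_f-\nabla_\Sigma F_f=-\tfrac12v_fv_f^\top .
\end{equation}
For a fixed $x\in\R^d$, the quantity to be computed is
\[
T(f)\coloneqq\log\rho_f(x)-\log\phi(x)=F_f(0,x)-F_f(I_d,0).
\]

The field $v_f$ contains the score of every linear Gaussian forward process. Indeed, let $X_0\sim\rho_f$ and $Y=BX_0+\mathcal N(0,R)$ with $R\succ0$. Put $\Sigma=(I_d+B^\top R^{-1}B)^{-1}$ and $u=\Sigma B^\top R^{-1}y$. The density of $X_0$ given $Y=y$ is proportional to $f(z)\phi_\Sigma(z-u)$, so its mean is $u+\Sigma v_f(\Sigma,u)$. Tweedie's formula then gives
\[
\nabla\log p_Y(y)=R^{-1}\big(Bu+B\Sigma v_f(\Sigma,u)-y\big).
\]
For the process in \eqref{eq:LY}, this becomes
\begin{equation}\label{eq:dict}
\nabla\log\rho_t(y)=-y+\sqrt{1-t}\;v_f\big(tI_d,\sqrt{1-t}\,y\big).
\end{equation}
We call $\xi$ a \emph{query} and $t(\xi)\coloneqq\tr(\Sigma)/d\in[0,1]$ its \emph{noise level}. Queries on the boundary of $\Xi$ are limits of ordinary score evaluations, and we allow them as well.

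\subsection{Score functionals and density formulas}

\begin{definition}\label{def}
A \emph{score functional} is a map
\[
\cI[v]=\int_\Xi\Phi\big(\xi,v(\xi)\big)\,\mu(\dd\xi)
\]
on bounded continuous fields $v:\Xi\to\R^d$. Here $\mu$ is a probability measure, and $\Phi:\Xi\times\R^d\to\R$ is Borel, continuous in its second argument, and satisfies
\begin{equation}\label{eq:env}
\int\sup_{\|v\|_2\le r}|\Phi(\xi,v)|\,\mu(\dd\xi)<\infty\qquad\text{for every }r>0 .
\end{equation}
It is a \emph{density formula at $x$} if $\cI[v_f]=T(f)$ for all $f\in\cF$.
\end{definition}

Both $\mu$ and $\Phi$ may depend on $x$, but not on $f$. We assume no differentiability, convexity, symmetry or growth rate in $v$. Weights of either sign are absorbed into $\Phi$. Since only an expectation appears, the definition includes sums of losses over many queries, with shared or independent noise. It excludes products of scores at different points, derivatives of the score, and queries chosen from earlier answers.

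To put \eqref{eq:LY} in this form, let
\begin{equation}\label{eq:bridge}
U_t\sim\mathcal N\big((1-t)x,\,t(1-t)I_d\big),\qquad\beta_t\coloneqq(x-U_t)/t,
\end{equation}
so that $U_t$ has the law of $\sqrt{1-t}X_t$ given $X_0=x$. By \eqref{eq:dict}, $D(t,x)=\frac12\E\|v_f(tI_d,U_t)-\beta_t\|_2^2-\frac d{2t}$. Since $\E\|\beta_t\|_2^2=\|x\|_2^2+d(1-t)/t$, we obtain
\begin{equation}\label{eq:ell}
-\frac{1+\log(2\pi)}2d-D(t,x)=\log\phi(x)+\ell_t[v_f],
\end{equation}
where $\ell_t[v]\coloneqq\E[\beta_t^\top v(tI_d,U_t)-\frac12\|v(tI_d,U_t)\|_2^2]$. Thus \eqref{eq:LY} says that $\cI_x^{\mathsf{elbo}}[v]\coloneqq\int_0^1\ell_t[v]\,\dd t$ is a density formula at $x$. Condition \eqref{eq:env} holds because $\E\|\beta_t\|_2=O(t^{-1/2})$.

\section{The classification of density formulas}\label{sec:main}

\subsection{Main results}

A \emph{test function} is a continuous $\psi$ on $\Xi$ whose derivatives $\nabla_\Sigma\psi$, $\nabla_u\psi$ and $\nabla_u^2\psi$ exist in the interior and extend to bounded continuous functions on $\Xi$.

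\begin{theorem}\label{thm:main}
Let $d\ge1$. A score functional is a density formula at $x$ if and only if both of the following hold.
\begin{enumerate}
\item[(a)] There are $\mu$-integrable $A,b,c$, with $A$ symmetric and $\int c\,\dd\mu=0$, such that for $\mu$-almost every $\xi$,
\[
\Phi(\xi,v)=-\tfrac12v^\top A(\xi)v+b(\xi)^\top v+c(\xi)\qquad\text{for all }v\in\R^d .
\]
\item[(b)] For every test function $\psi$,
\begin{equation}\label{eq:FP}
\psi(0,x)-\psi(I_d,0)=\int\Big(\big\langle A,\tfrac12\nabla_u^2\psi-\nabla_\Sigma\psi\big\rangle+b^\top\nabla_u\psi\Big)\dd\mu .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. Sufficiency is immediate, and the content of the theorem is that there are no other formulas. We make three remarks.

First, \eqref{eq:FP} is a Fokker--Planck equation in weak form, with coefficients of arbitrary sign. To produce solutions, take any It\^o process
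\[
\dd\Sigma_r=-C_r\,\dd r,\qquad\dd u_r=\beta_r\,\dd r+C_r^{1/2}\dd W_r\qquad(0\le r\le1)
\]
that goes from $(I_d,0)$ to $(0,x)$, with $C_r\succeq0$ and $\E\int_0^1\|\beta_r\|_2\dd r<\infty$. Let $\mu$ be its expected occupation measure, and let $A,b$ be the conditional means of $C_r,\beta_r$ given the position. Then \eqref{eq:FP} is It\^o's formula. The Brownian bridge gives $\cI_x^{\mathsf{elbo}}$. Running a bridge in one block of coordinates at a time gives the autoregressive diffusion loss with ELBO weights.

Second, there are many formulas even along the standard process. For $\kappa>0$, let $\sigma(t)=\kappa\sqrt{t(1-t)}$ and evaluate $v_f$ at $(tI_d,(1-t)x+\sigma Z)$. This injects $\kappa$ times the usual noise. Differentiating $\E\psi(tI_d,(1-t)x+\sigma Z)$ in $t$ and using Stein's lemma verifies \eqref{eq:FP} for the formula
\begin{equation}\label{eq:kappa}
T(f)=\int_0^1\E\Big[\Big(x-\Big(\sigma'+\frac1{2\sigma}\Big)Z\Big)^\top v_f-\frac12\|v_f\|_2^2\Big]\dd t .
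\end{equation}

Third, the proof uses only that the target is linear in $F_f$. It applies unchanged to $\int F_f\,\dd\tau$ for any finite signed measure $\tau$ on $\Xi$ with total mass zero and a finite first moment. The left side of \eqref{eq:FP} then becomes $\int\psi\,\dd\tau$. Up to a known constant, this includes the early-stopped target $\E[\log\rho_\delta(X_\delta)\,|\,X_0=x]$.

\subsection{From the Fokker--Planck equation to the weights}

Define the \emph{weight} of a query by $w\coloneqq\tr(A)/d$.

\begin{corollary}\label{cor:w}
Every density formula has the following properties.
\begin{enumerate}
\item[(a)] For each Borel set $E\subseteq[0,1]$, the total weight $\int_{\{t(\xi)\in E\}}w\,\dd\mu$ equals the Lebesgue measure of $E$.
\item[(b)] Suppose that the queries lie on a $C^1$ schedule $0\preceq S(t)\preceq I_d$, $t\in[0,1]$, with $\tr(S(t))=td$. Then $A=wS'(t)$ $\mu$-almost everywhere.
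\end{enumerate}
\end{corollary}

\begin{proof}
Taking $\psi=g(t(\xi))$ in \eqref{eq:FP} gives $\int wg'(t)\,\dd\mu=\int_0^1g'(t)\,\dd t$ for all $g\in C^1[0,1]$. This proves (a).

For (b), let $N(t,u)$ be a smooth, compactly supported field of symmetric matrices, and take $\psi=\langle N(t,u),\Sigma-S(t)\rangle$ with $t=t(\xi)$. On the schedule, $\psi$ and its $u$-derivatives vanish, and $\nabla_\Sigma\psi=N-\langle N,S'\rangle I_d/d$. Since $S(0)=0$ and $S(1)=I_d$, equation \eqref{eq:FP} becomes $\int\langle N,A-wS'\rangle\,\dd\mu=0$. As $N$ is arbitrary, (b) follows.
\end{proof}

Along the standard process, \eqref{eq:dict} and Corollary~\ref{cor:w} show that the quadratic part is isotropic, and that the total coefficient of $-\|\nabla\log\rho_t\|_2^2$ is $\dd t/(2(1-t))$, exactly as in \eqref{eq:LY}. Other isotropic Gaussian processes only relabel the same queries, and an anisotropic schedule has forced weights of its own. No choice of loss or evaluation points can therefore compensate for modified weights. Moreover, no exact formula can omit a set of noise levels of positive measure.

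The restriction on the weights disappears if a query also returns the Jacobian of the score.

\begin{prop}\label{prop:jac}
Let $\omega$ be a probability measure on $(0,1)$ with $\int\log(1/t)\,\omega(\dd t)<\infty$. For $f\in\cF$ and $\rho_0=\rho_f$,
\[
\log\rho_0(x)=-\frac{1+\log(2\pi)}2d-\int D(t,x)\,\omega(\dd t)+\int_0^1\big(\omega((0,t])-t\big)\,\E[\Gamma_t]\,\dd t .
\]
Here, with $v=v_f$ and $H=\nabla_uv_f$ evaluated at $(tI_d,U_t)$ and with $U_t,\beta_t$ as in \eqref{eq:bridge},
\[
\Gamma_t\coloneqq\tfrac12\|H\|_{\mathrm F}^2+t^{-1}\tr(H)-(\beta_t-v)^\top H(\beta_t-v).
\]
\end{prop}

Appendix~\ref{app:jac} contains the proof. The correction vanishes when $H=0$. The measure $\omega$ may be discrete, so the proposition covers the simplified loss of \citet{ho} after normalization.

\subsection{Comparison with other results}

Earlier work constructs particular formulas. The continuous-time ELBO appears in \citet{song,huang,kingma}, and the last of these shows that it is invariant under changes of an isotropic schedule. \citet{kong} derive a pointwise identity equivalent to \eqref{eq:LY} from the I-MMSE relation of \citet{guo}, and \citet{sahoo} use anisotropic ELBOs. For modified weights, \citet{kingmagao} interpret monotone weightings as ELBOs for noise-augmented data, and \citet{dupuis} obtain reweighted upper bounds on the KL divergence. We know of no earlier converse that describes all exact formulas.

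The closest uniqueness results concern scoring rules. \citet{bernardo} characterizes the logarithmic score by locality and propriety. \citet{banerjee} show, under regularity conditions, that the losses minimized by conditional means are the Bregman divergences. Neither says which losses integrate to a log-density.

Our coordinates are those of the F\"ollmer process \citep{follmer}, with a matrix-valued time as in stochastic localization \citep{eldan}. The proof borrows products of exponentials \citep{calderon} and higher-order linearization \citep{klu} from inverse problems. Its main step varies wave vectors while keeping their total momentum and energy fixed. That idea comes from the study of Boltzmann's collision invariants and of conserved quantities in wave systems \citep{zs}. The derivative behind Proposition~\ref{prop:jac} is a known Bakry--\'Emery-type identity for relative Fisher information; see \citet{wibisono}.

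\section{Implications}\label{sec:impl}

\subsection{Singling out the ELBO as a training objective}

All density formulas agree at the true score, but they may disagree at a learned one. Let $\cI_x$ be a density formula at $x$ for each $x\in\R^d$, using only queries with $\Sigma\succ0$. By Theorem~\ref{thm:main}, it is determined by the measures $Q_x\coloneqq A_x\mu_x$ and $J_x\coloneqq b_x\mu_x$. We assume that these depend measurably on $x$ and have total variation at most $Ce^{C\|x\|_2}$ for some $C$. A bounded continuous field $v$ then gives the density estimate
\[
\widehat\rho_v(x)\coloneqq\phi(x)\exp(\cI_x[v]).
\]

\begin{theorem}\label{thm:train}
The following are equivalent.
\begin{enumerate}
\item[(i)] For every $f\in\cF$, the true field $v_f$ maximizes $v\mapsto\E_{X\sim\rho_f}[\log\widehat\rho_v(X)]$.
\item[(ii)] $\int\widehat\rho_v(x)\,\dd x\le1$ for every bounded continuous $v$.
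\item[(iii)] There is a positive semidefinite matrix-valued measure $\overline Q$ such that, for almost every $x$,
\[
Q_x(\dd\xi)=\frac{\phi_\Sigma(x-u)}{\phi(x)}\,\overline Q(\dd\xi),\qquad J_x(\dd\xi)=Q_x(\dd\xi)\,\Sigma^{-1}(x-u).
\]
\end{enumerate}
If all queries have the form $(tI_d,u)$, these conditions hold if and only if $\cI_x=\cI_x^{\mathsf{elbo}}$ for almost every $x$.
\end{theorem}

See Appendix~\ref{app:train} for the proof. Condition (iii) says that the loss is a squared error between the denoiser $u+\Sigma v$ and $x$, up to terms that do not involve $v$. Along the standard process, every exact formula other than \eqref{eq:LY} rewards a wrong score for some target. This includes \eqref{eq:kappa} whenever $\kappa\ne1$.

\subsection{Determining which diffusion classifiers are Bayes}

A diffusion classifier assigns $x$ to the class with the smallest loss, that is, the largest value of a score functional. With equal priors, it only has to put the class densities in the right order. This apparently weaker requirement leads to the same list of formulas.

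\begin{theorem}\label{thm:rank}
Let $d\ge2$ and $x\in\R^d$. Suppose that a score functional satisfies $\cI[v_f]>\cI[v_g]$ for all $f,g\in\cF$ with $\rho_f(x)>\rho_g(x)$. Then $(\cI-\alpha_0)/\alpha_1$ is a density formula at $x$ for some $\alpha_0\in\R$ and $\alpha_1>0$.
\end{theorem}

The proof is in Appendix~\ref{app:rank}, and the converse is clear. Consider a classifier that uses the $\ell_1$ or Huber loss, or finitely many noise levels, or weights that are not proportional to the ELBO weights. At every $x$, there is a pair of smooth classes for which it fails to prefer the likelier one, even with exact scores.

\subsection{Locating the role of the weights}

A GAN regularizer needs the log-density only up to an additive constant. The relevant target is then $F_f(0,x)-F_f(0,x')$, which is covered by the third remark after Theorem~\ref{thm:main}. For this target, the proof of Corollary~\ref{cor:w}(a) gives total weight zero at every noise level. One can even take $A=0$, by integrating $v_f(0,\cdot)$ along a segment. The ELBO weights are thus forced by the normalizing constant, which matters when different distributions are compared at the same point.

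\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

If (a) and (b) hold, take $\psi=F_f$ in \eqref{eq:FP} and use \eqref{eq:HJ} to obtain $T(f)=\cI[v_f]$. The rest of this section proves necessity.

For $K\in\R^d$ and a complex symmetric matrix $\Lambda$, write
\[
e_{\Lambda,K}(\xi)\coloneqq\exp\big(iK^\top u-\tr(\Lambda\Sigma)\big).
\]
For $\chi\in C_c^\infty(\R^d)$ and $l\ge1$, define the symmetric $l$-tensor
\[
M_l^\chi(\Lambda,K)\coloneqq(-1)^l\iint e_{\Lambda,K}(\xi)\,\Phi(\xi,a)\,\nabla_a^l\big[\chi(a)e^{iK^\top\Sigma a}\big]\,\dd a\,\mu(\dd\xi).
\]
This is a transform of the $l$-th distributional derivative of $\Phi(\xi,\cdot)$. It is finite by \eqref{eq:env}, and it is entire in $\Lambda$ because $\Sigma$ is bounded. We rely on two claims, which are proved after the main argument.

\begin{claim}\label{cl:1}
Let $k_1,\dots,k_n\in\R^d$, and put $K=\sum_jk_j$ and $\Lambda=\frac12\sum_jk_jk_j^\top$. With $\gamma_{n,l}\coloneqq(-1)^{n-l}(n-1)!/(l-1)!$, every density formula satisfies
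\begin{equation}\label{eq:star}
\sum_{\emptyset\ne S\subseteq[n]}\gamma_{n,|S|}\,i^{|S|}M_{|S|}^\chi(\Lambda,K)\big[(k_j)_{j\in S}\big]
=\gamma_{n,1}\int\chi(a)\big(e^{iK^\top x}-e^{iK^\top a-\tr(\Lambda)}\big)\dd a .
\end{equation}
\end{claim}

\begin{claim}\label{cl:2}
Fix $m\ge1$. Suppose that for all $\zeta,K\in\R^d$ there is a nonempty open set of real symmetric matrices $\Lambda$ on which $M_m^\chi(\Lambda,K)[\zeta,\dots,\zeta]=0$ for all $\chi$. Then $\nabla^m\Phi(\xi,\cdot)=0$ as a distribution, for $\mu$-almost every $\xi$.
\end{claim}

\paragraph{Step 1: rotating the frequencies.}
The right side of \eqref{eq:star} and the tensors $M_l^\chi$ depend on the frequencies only through $(\Lambda,K)$. We move the frequencies while keeping this pair fixed. Let $n\ge m\ge3$, and let $\zeta,\bar k_1,\dots,\bar k_n\in\R^d$ satisfy
\begin{equation}\label{eq:bal}
\sum_{j=1}^m e^{2\pi ij/m}\,\bar k_j=0 .
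\end{equation}
For $\theta\in\R$, set
\[
k_j=\bar k_j+\cos(\theta+2\pi j/m)\,\zeta\quad(j\le m),\qquad k_j=\bar k_j\quad(j>m).
\]
Because $m\ge3$, the $m$ cosines sum to $0$ and their squares sum to $m/2$. The second fact fails for $m=2$, which is why quadratic terms survive. The cross terms in $\Lambda$ cancel by \eqref{eq:bal}, so for every $\theta$,
\begin{equation}\label{eq:LK}
K=\sum_{j=1}^n\bar k_j,\qquad\Lambda=\frac12\sum_{j=1}^n\bar k_j\bar k_j^\top+\frac m4\zeta\zeta^\top .
\end{equation}

The left side of \eqref{eq:star} is therefore constant in $\theta$. Its term indexed by $S$ is a trigonometric polynomial of degree at most $|S\cap[m]|$. Taking the coefficient of $e^{im\theta}$ and dividing by $\prod_{j\le m}\frac12e^{2\pi ij/m}$ gives
\[
\sum_{[m]\subseteq S\subseteq[n]}\gamma_{n,|S|}\,i^{|S|}M_{|S|}^\chi(\Lambda,K)\big[\underbrace{\zeta,\dots,\zeta}_{m},(\bar k_j)_{j\in S\setminus[m]}\big]=0 .
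\]
If $n=m$, or if $M_l^\chi\equiv0$ for all $l>m$, only $S=[m]$ remains. In either case,
\begin{equation}\label{eq:van}
M_m^\chi(\Lambda,K)[\zeta,\dots,\zeta]=0 .
\end{equation}

\paragraph{Step 2: showing that the integrand is quadratic.}
Let $K,\zeta,q_1,\dots,q_d\in\R^d$ be arbitrary. First take $n=m=4d+2$. Let $\bar k_1,\dots,\bar k_{2d+1}$ be the vectors $K/2,\pm q_1,\dots,\pm q_d$, and put $\bar k_{j+2d+1}=\bar k_j$. Opposite roots of unity cancel, so \eqref{eq:bal} holds. By \eqref{eq:LK}, we obtain \eqref{eq:van} at
\[
\Lambda=\tfrac14KK^\top+\tfrac m4\zeta\zeta^\top+2\sum_{j=1}^dq_jq_j^\top .
\]
The last term ranges over all positive semidefinite matrices, so these $\Lambda$ contain an open set. Claim~\ref{cl:2} gives $\nabla^{4d+2}\Phi(\xi,\cdot)=0$ almost everywhere.

Next suppose that $m\ge3$ and $\nabla^{m+1}\Phi(\xi,\cdot)=0$ almost everywhere. Then $M_l^\chi\equiv0$ for $l>m$. Take $n=m+2d+1$ and $\bar k_1=\dots=\bar k_m=0$, and let the remaining vectors be $K,\pm q_1,\dots,\pm q_d$. Now \eqref{eq:van} holds at $\Lambda=\frac12KK^\top+\frac m4\zeta\zeta^\top+\sum_jq_jq_j^\top$. Claim~\ref{cl:2} gives $\nabla^m\Phi(\xi,\cdot)=0$ almost everywhere.

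By downward induction, $\nabla^3\Phi(\xi,\cdot)=0$ almost everywhere. Being continuous, $\Phi(\xi,\cdot)$ is then a polynomial of degree at most two. Its coefficients are fixed linear combinations of finitely many of its values, so they are integrable by \eqref{eq:env}. Taking $f\equiv1$ gives $\int c\,\dd\mu=0$. This proves (a).

\paragraph{Step 3: deriving the Fokker--Planck equation.}
Let $\mathcal R\psi$ be the left side of \eqref{eq:FP} minus the right side. By (a) and \eqref{eq:HJ}, $\mathcal RF_f=0$ for all $f\in\cF$. Apply this to $f(z)=1+\sum_{j=1}^n\varepsilon_j\cos(k_j^\top z+\vartheta_j)$, and take $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_n}$ at $\varepsilon=0$. We get
\[
\mathcal R\Big[\prod_{j=1}^ne^{-k_j^\top\Sigma k_j/2}\cos(k_j^\top u+\vartheta_j)\Big]=0 .
\]
Linear combinations over $\vartheta_j\in\{0,-\pi/2\}$ replace the cosines by complex exponentials. With the frequencies $K,\pm q_1,\dots,\pm q_d$, this shows that $\mathcal Re_{\Lambda,K}=0$ for each $K$ and an open set of real $\Lambda$. By analyticity, the same holds for all complex $\Lambda$. Taking $\Lambda$ imaginary and using Fourier inversion, we find that $\mathcal R\psi=0$ for every smooth compactly supported function of a symmetric matrix and a vector.

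To reach a general test function, note that $\mathcal R$ is continuous under pointwise convergence of $\psi$ together with bounded pointwise convergence of its three derivatives. A test function grows at most linearly in $u$, so a smooth cutoff at scale $r\to\infty$ reduces to the case of compact support. Replacing $\Sigma$ by $\frac12I_d+s(\Sigma-\frac12I_d)$, with $s\uparrow1$, reduces to functions defined on a neighborhood of $\Xi$. Mollification then proves (b).\qed

\paragraph{Proof of Claim~\ref{cl:1}.}
For $a\in\R^d$ and $\|\varepsilon\|_1\le1/2$, the function
\begin{equation}\label{eq:test}
f(z)=e^{a^\top z}\Big(1+\sum_{j=1}^n\varepsilon_j\cos(k_j^\top z+\vartheta_j)\Big)
\end{equation}
belongs to $\cF$. Put $h_j\coloneqq e^{-k_j^\top\Sigma k_j/2}\cos(k_j^\top(u+\Sigma a)+\vartheta_j)$. A Gaussian integral gives
\[
F_f=a^\top u+\frac12a^\top\Sigma a+\log\Big(1+\sum_j\varepsilon_jh_j\Big),\qquad
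v_f=a+\frac{\sum_j\varepsilon_j\nabla_uh_j}{1+\sum_j\varepsilon_jh_j}.
\]
Write $\partial$ for $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_n}$ at $\varepsilon=0$. Then $\partial F_f=\gamma_{n,1}\prod_jh_j$. For smooth $\varphi:\R^d\to\R$, Taylor expansion at $a$ gives
\begin{equation}\label{eq:taylor}
\partial\,\varphi(v_f)=\sum_{\emptyset\ne S\subseteq[n]}\gamma_{n,|S|}\,\nabla^{|S|}\varphi(a)\big[(\nabla_uh_j)_{j\in S}\big]\prod_{j\notin S}h_j,
\end{equation}
because $\gamma_{n,l}$ is the $(n-l)$-th derivative of $(1+s)^{-l}$ at $s=0$.

Since $\Phi$ is only continuous, we average over $a$ before differentiating. The map $(a,\varepsilon)\mapsto v_f(\xi)-a$ vanishes at $\varepsilon=0$, and each of its derivatives is bounded uniformly in $(\xi,a)$. Hence there is a neighborhood of $\varepsilon=0$, independent of $\xi$, on which $\|\nabla_av_f-I_d\|\le1/2$. There $a\mapsto v_f(\xi)$ is a diffeomorphism of $\R^d$, and a change of variables gives
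\[
\int\chi(a)\,\varphi(v_f(\xi))\,\dd a=\int\chi_{\varepsilon,\xi}(v)\,\varphi(v)\,\dd v .
\]
The function $\chi_{\varepsilon,\xi}$ is smooth in $(\varepsilon,v)$ and supported in a fixed ball $\mathcal B$. Each of its $\varepsilon$-derivatives is bounded uniformly in $\xi$. For continuous $\varphi$, the integral is therefore smooth in $\varepsilon$, and its derivatives up to order $n$ are at most $C\sup_{\mathcal B}|\varphi|$.

Now integrate \eqref{eq:taylor} against $\chi(a)$, and move the derivatives off $\varphi$ by integration by parts. Both sides are then continuous under uniform convergence of $\varphi$ on $\mathcal B$. The resulting identity thus holds for $\varphi=\Phi(\xi,\cdot)$. By \eqref{eq:env}, we may also exchange $\partial$ with the integral over $\mu$.

Apply this computation to $\partial\int\chi(a)\,\cI[v_f]\,\dd a=\partial\int\chi(a)\,T(f)\,\dd a$. Both sides are linear in each $h_j$, so we may again replace the cosines by complex exponentials. Then $\nabla_uh_j=ik_jh_j$ and $\prod_jh_j=e_{\Lambda,K}(\xi)e^{iK^\top\Sigma a}$. This gives \eqref{eq:star}.

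\paragraph{Proof of Claim~\ref{cl:2}.}
Fix $\zeta$ and $K$. By analyticity, $M_m^\chi(\Lambda,K)[\zeta,\dots,\zeta]=0$ for all complex $\Lambda$. Differentiating in $\Lambda$ inserts a polynomial in $\Sigma$, and we may also multiply $\chi$ by a polynomial in $a$. Hence
\[
\iint e_{\Lambda,K}(\xi)\,\Phi(\xi,a)\,(\zeta^\top\nabla_a)^m\big[p(\Sigma,a)\chi(a)e^{iK^\top\Sigma a}\big]\,\dd a\,\mu(\dd\xi)=0
\]
for every polynomial $p$. Let $p$ run through the Taylor polynomials of $e^{-iK^\top\Sigma a}$, which converge locally uniformly with all derivatives. In the limit,
\[
\int e_{\Lambda,K}(\xi)\Big(\int\Phi(\xi,a)\,(\zeta^\top\nabla)^m\chi(a)\,\dd a\Big)\mu(\dd\xi)=0 .
\]
For imaginary $\Lambda$ and arbitrary $K$, this is the Fourier transform of a finite measure on $\Xi$. The inner integral therefore vanishes for almost every $\xi$. Let $\chi$ and $\zeta$ range over countable dense sets. A symmetric tensor is determined by its values at $[\zeta,\dots,\zeta]$, so the claim follows.

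\section{Discussion}

We have described all exact representations of a log-density as an integral of a function of the score, for linear Gaussian forward processes. Exactness forces the quadratic loss and the ELBO weights. Along the standard process, validity as a training objective also forces the distribution of evaluation points, and only \eqref{eq:LY} remains.

These results concern exact identities. They do not bound the error of an approximate formula, and they are consistent with the practical benefit of reweighting imperfect networks. It would be interesting to classify formulas that combine a bounded number of score evaluations nonlinearly, or that use the Jacobian as in Proposition~\ref{prop:jac}. Nonlinear forward processes also remain open, because our proof depends on explicit plane-wave solutions.

\appendix

\section{Proof of Proposition~\ref{prop:jac}}\label{app:jac}

Realize $U_t$ as a Brownian bridge in the reversed time $r=1-t$, so that $\dd U=\beta\,\dd r+\dd W$. By \eqref{eq:HJ}, the field $v(t,u)=v_f(tI_d,u)$ solves $\partial_tv=\frac12\Delta v+Hv$. It\^o's formula gives
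\[
\dd\beta=-t^{-1}\dd W,\qquad\dd v=H(\beta-v)\,\dd r+H\,\dd W .
\]
The drift of $\beta^\top v-\frac12\|v\|_2^2$ in the time $r$ is therefore $-\Gamma_t$. Away from $t=0$, the stochastic integrals are square-integrable martingales. Writing $\ell_t=\ell_t[v_f]$, we obtain
\[
\ell_t=\ell_1-\int_t^1\E[\Gamma_s]\,\dd s .
\]
Since $v$ and $H$ are bounded, $\E|\Gamma_s|\le C/s$. The assumption on $\omega$ justifies Fubini's theorem, which yields
\[
\int\ell_t\,\omega(\dd t)=\ell_1-\int_0^1\omega((0,s])\,\E[\Gamma_s]\,\dd s,\qquad
\int_0^1\ell_t\,\dd t=\ell_1-\int_0^1s\,\E[\Gamma_s]\,\dd s .
\]
Subtract these identities, and use $T(f)=\int_0^1\ell_t\,\dd t$ together with \eqref{eq:ell}.\qed

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

For $h$ of at most exponential growth, put $Q[h]\coloneqq\int h(x)\phi(x)Q_x\,\dd x$, and define $J[h]$ in the same way. Then
\begin{equation}\label{eq:obj}
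\int f(x)\phi(x)\,\cI_x[v]\,\dd x=-\frac12\int v^\top Q[f](\dd\xi)\,v+\int v^\top J[f](\dd\xi).
\end{equation}

\paragraph{From (i) to (iii).}
The first and second variations of \eqref{eq:obj} at $v_f$ give
\[
(\sP f)\,J[f]=Q[f]\,\nabla_u\sP f,\qquad Q[f]\succeq0 .
\]
Let $\overline Q\coloneqq Q[1]$. Take $f=1+\varepsilon h$, where $h$ is a finite real combination of sines and cosines, and compare powers of $\varepsilon$. This gives
\[
J[1]=0,\qquad J[h]=\overline Q\,\nabla_u\sP h,\qquad\big(Q[h]-(\sP h)\overline Q\big)\nabla_u\sP h=0 .
\]
We polarize the last identity and extend it bilinearly to complex $h$. Let $h_k(z)=e^{ik^\top z}$ and $N_k\coloneqq Q[h_k]/\sP h_k-\overline Q$. This is a finite measure, since $|\sP h_k|\ge e^{-\|k\|_2^2/2}$. Using $\nabla_u\sP h_k=ik\,\sP h_k$, we obtain
\[
N_kk'+N_{k'}k=0\qquad\text{for all }k,k'\in\R^d .
\]
The expression $(k,k',k'')\mapsto k''^\top N_kk'$ is thus antisymmetric in its first two arguments and symmetric in its last two. A cyclic permutation of the arguments changes its sign, and three such permutations restore them. Hence $N_k=0$.

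We have shown that $Q[h_k]=(\sP h_k)\overline Q$ and $J[h_k]=\overline Q\,\nabla_u\sP h_k$ for all $k$. For $\Sigma\succ0$,
\begin{equation}\label{eq:ker}
\sP h=\int h(x)\phi_\Sigma(x-u)\,\dd x,\qquad\nabla_u\sP h=\int h(x)\,\Sigma^{-1}(x-u)\phi_\Sigma(x-u)\,\dd x .
\end{equation}
Evaluate these measures on a Borel subset of $\{\Sigma\succeq I_d/n\}$, where Fubini's theorem applies. Uniqueness of the Fourier transform in $x$ gives the identities in (iii) on that set, for almost every $x$. Using a countable generating algebra for each $n$ proves (iii).

\paragraph{From (iii) to (i).}
By \eqref{eq:ker}, $Q[f]=(\sP f)\overline Q\succeq0$ and $J[f]=Q[f]v_f$. The value of \eqref{eq:obj} at $v_f$ therefore exceeds its value at $v$ by $\frac12\int(v-v_f)^\top Q[f](\dd\xi)(v-v_f)\ge0$.

\paragraph{Equivalence of (i) and (ii).}
If (ii) holds, Jensen's inequality gives $\E_{\rho_f}\log(\widehat\rho_v/\rho_f)\le0$. Since $\widehat\rho_{v_f}=\rho_f$, this is (i).

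Conversely, assume (i). Put $g(x)=\cI_x[v]$, let $g_n$ be its truncation to $[-n,n]$, and let $z_n=\int e^{g_n}\phi$. Apply (i) to $f=e^{\tilde g}$, where $\tilde g\in C_c^\infty$ converges to $g_n$ boundedly and almost everywhere. In the limit,
\[
z_n\log z_n\le\int(g_n-g)e^{g_n}\phi\le e^{-n}\int|g|\phi .
\]
Hence $\limsup_nz_n\le1$, and Fatou's lemma gives (ii).

\paragraph{Isotropic queries.}
By Corollary~\ref{cor:w}(b), $\overline Q=\bar qI_d$ for a scalar measure $\bar q$ in the variables $(t,u)$. Assume (i). Take $\psi=e^{iK^\top u-p\,t(\xi)}$ in \eqref{eq:FP}, with $p\in\mathbb C$, and integrate against $\phi(x)\dd x$. Since $J[1]=0$, for $p\ne\|K\|_2^2/2$ we get
\[
\int e^{iK^\top u-pt}\,\dd\bar q=\frac{e^{-\|K\|_2^2/2}-e^{-p}}{p-\|K\|_2^2/2}=\int_0^1e^{-pt-(1-t)\|K\|_2^2/2}\,\dd t .
\]
Thus $\dd\bar q=\phi_{(1-t)I_d}(u)\,\dd u\,\dd t$. The function $\phi_{tI_d}(x-u)\phi_{(1-t)I_d}(u)/\phi(x)$ is the density of $U_t$ in \eqref{eq:bridge}, so (iii) gives $\cI_x=\cI_x^{\mathsf{elbo}}$ for almost every $x$. Conversely, $\cI_x^{\mathsf{elbo}}$ satisfies (iii) with this $\bar q$.\qed

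\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\paragraph{The functional depends only on $T(f)$.}
Let $h(z)=\sin^2(z_1-x_1)$, and set $f_s=f(1+sh)\in\cF$ for $s>-1$. The function $\eta\coloneqq\sP(fh)/\sP f$ takes values in $[0,1]$ and has a bounded $u$-gradient. Moreover $\eta(I_d,0)>0$, and
\begin{equation}\label{eq:fs}
v_{f_s}=v_f+\frac{s\nabla_u\eta}{1+s\eta},\qquad T(f_s)=T(f)-\log\big(1+s\,\eta(I_d,0)\big).
\end{equation}
So $T(f_s)$ is continuous and strictly decreasing in $s$, while $\cI[v_{f_s}]$ is continuous by \eqref{eq:env}.

If $T(f)=T(g)$, the hypothesis gives $\cI[v_{f_s}]<\cI[v_g]<\cI[v_{f_{-s}}]$ for small $s>0$. Letting $s\to0$ yields $\cI[v_f]=\cI[v_g]$. Hence $\cI[v_f]=G(T(f))$ for a strictly increasing function $G$. By \eqref{eq:fs}, its domain is an open interval and $G$ is continuous.

\paragraph{The function $G$ is affine on a half-line.}
Use \eqref{eq:test} with $n=2$ and $k_1=-k_2=r\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. At $\varepsilon=0$, the target equals
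\[
T_0(a)\coloneqq\tfrac12\|x\|_2^2-\tfrac12\|a-x\|_2^2 .
\]
Let $\chi$ be supported in the half-space $\{a_1>x_1\}$. There $\partial_{a_1}T_0\ne0$, so $G'\circ T_0$ and $G''\circ T_0$ are well-defined distributions.

Apply $\partial=\partial_{\varepsilon_1}\partial_{\varepsilon_2}|_{\varepsilon=0}$ to $\int\chi\,\cI[v_f]\,\dd a=\int\chi\,G(T(f))\,\dd a$, and pass to complex exponentials. By the computation in Claim~\ref{cl:1}, the left side is $r^2M_2^\chi(r^2\mathbf e_1\mathbf e_1^\top,0)[\mathbf e_1,\mathbf e_1]$. For smooth $G$, the integrand on the right is $\chi$ times
\[
-(1-e^{-r^2})\,G'(T_0)+\Big(1+e^{-r^2}-2e^{-r^2/2}\cos\big(r(a_1-x_1)\big)\Big)G''(T_0).
\]
This formula extends to continuous $G$ as in Claim~\ref{cl:1}, now with the change of variable $a_1\mapsto T(f)$. For small $\varepsilon$, that map has nonzero derivative on a box containing the support of $\chi$. Define $\Psi(r)\coloneqq\langle G''\circ T_0,\chi\cos(r(a_1-x_1))\rangle$, where brackets denote the distributional pairing. We have shown that
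\[
2e^{-r^2/2}\Psi(r)=(1+e^{-r^2})\Psi(0)-(1-e^{-r^2})\langle G'\circ T_0,\chi\rangle-r^2M_2^\chi(r^2\mathbf e_1\mathbf e_1^\top,0)[\mathbf e_1,\mathbf e_1].
\]

Both sides are entire in $r$. On the four rays where $r^2$ is imaginary, the identity gives $|\Psi(r)|\le C(1+|r|^2)$. Since $\Psi$ has exponential type and the sectors between these rays have opening $\pi/2$, the Phragm\'en--Lindel\"of principle extends such a bound to the whole plane. Hence $\Psi$ is a polynomial.

On the other hand, $\Psi$ is the Fourier transform of an even distribution whose support is compact and avoids the origin. A polynomial is the Fourier transform of a distribution supported at the origin. Therefore $\Psi\equiv0$, and in particular $\langle G''\circ T_0,\chi\rangle=0$. As $\chi$ is arbitrary, $G''=0$ on the image $(-\infty,\|x\|_2^2/2)$ of the half-space. Consequently, for some $\alpha_0$ and some $\alpha_1>0$,
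\begin{equation}\label{eq:aff}
\cI[v_f]=\alpha_0+\alpha_1T(f)\qquad\text{whenever }T(f)<\|x\|_2^2/2 .
\end{equation}

\paragraph{Conclusion.}
Let $\chi\in C_c^\infty(\R^d\setminus\{x\})$. For $a$ in its support and small $\varepsilon$, the functions \eqref{eq:test} satisfy $T(f)<\|x\|_2^2/2$. Claim~\ref{cl:1} therefore holds for $(\cI-\alpha_0)/\alpha_1$ and these $\chi$. Claim~\ref{cl:2} and Steps 1 and 2 of Section~\ref{sec:proof} never enlarge the support of $\chi$. They give $\nabla^3\Phi(\xi,\cdot)=0$ on $\R^d\setminus\{x\}$ for almost every $\xi$. This set is connected because $d\ge2$, so by continuity $\Phi(\xi,\cdot)$ is a polynomial of degree at most two on $\R^d$.

Finally, fix any $f\in\cF$. By \eqref{eq:fs}, the function $s\mapsto\cI[v_{f_s}]-\alpha_0-\alpha_1T(f_s)$ is now real analytic on $(-1,\infty)$. Since $T(f_s)\to-\infty$ as $s\to\infty$, it vanishes for large $s$ by \eqref{eq:aff}. It therefore vanishes at $s=0$.\qed

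\end{document}
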